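# A Short Proof of the Convergence of the Equi-Energy Sampler on a Countable State Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Hua and Kou (2011) on the equi-energy (EE) sampler. The assumptions are theirs: the state space is countable, the local moves are reversible and link adjacent energy rings, and the hottest chain is irreducible and aperiodic. The conclusions are also theirs: every lower chain is almost surely strongly ergodic, and every chain has the individual ergodic property. An explicit formula for the equi-energy jump replaces their classification of states, and a three-term identity replaces their analysis of return times. The only result taken from Markov chain theory is the classical ergodic theorem, applied to the hottest chain. After one lemma is changed, the argument also gives the strong law for bounded functions on a general state space, provided the hottest chain obeys that law and the local moves are reversible and link adjacent rings.

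**Key words and phrases:** Equi-energy sampler; ergodic property; minorization; Monte Carlo methods; strong law of large numbers.

## 1 Introduction

Many Monte Carlo problems call for samples from a distribution $\pi(x)\propto\exp(-h(x))$ on a space $\mathcal X$, where $h$ is an energy function. When $h$ has several deep wells, a Metropolis–Hastings (MH) chain may remain in one of them for a very long time. The equi-energy (EE) sampler of Kou, Zhou, and Wong (2006) lets the chain escape by jumping to a state of comparable energy that a hotter chain has already visited. Hua and Kou (2011) proved that the sampler converges when $\mathcal X$ is countable. Our purpose is to prove their theorem more simply.

We first recall the algorithm. Fix energy levels and temperatures

$$H_0<\dots<H_K<H_{K+1}=\infty,\qquad 1=T_0<\dots<T_K,$$

with $H_0\le h<\infty$. For $0\le i\le K$, let

$$\pi_i(x)\propto\exp(-h_i(x)),\qquad h_i(x)=\max(h(x),H_i)/T_i,$$

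so that $\pi_0$ is the target. The energy rings are the sets $D_j=\{x:H_j\le h(x)<H_{j+1}\}$, and $I(x)$ is the index of the ring containing $x$.

The hottest chain $X^K$ is an MH chain for $\pi_K$. For $i<K$, the chain $X^i$ starts $N$ steps after $X^{i+1}$, whose samples are stored after a fixed burn-in period. With probability $1-p_{ee}$, where $0<p_{ee}<1$, the chain $X^i$ makes an MH move for $\pi_i$. Otherwise, from its current state $x$, it picks uniformly one of the stored samples of $X^{i+1}$ that lie in $D_{I(x)}$. It moves to the chosen state $y$ with probability

$$\alpha^i_{xy}=\min\left(1,\frac{\pi_i(y)\pi_{i+1}(x)}{\pi_i(x)\pi_{i+1}(y)}\right).$$

The transition matrices of $X^i$ are thus random, depend on the whole past of $X^{i+1}$, and need not preserve $\pi_i$. Andrieu, Jasra, Doucet, and Del Moral (2008) explain why the earliest convergence arguments were incomplete, and treat a variant with two chains and uniformly ergodic local moves. Atchadé (2010) and Fort, Moulines, and Priouret (2011) study the sampler without rings, and Schreck, Fort, and Moulines (2013) study it with smoothed rings. These three papers impose drift conditions on the local moves. The elementary treatment of adaptive algorithms by Laitinen and Vihola (2024) is built on kernels that share an invariant distribution.

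To our knowledge, the proof of Hua and Kou is the only published one under their assumptions. They observe that all rings but the last are finite, and combine this with irreducibility, aperiodicity and a bound on the last ring to obtain a renewal state. Most of their work then concerns return times conditional on $X^{i+1}$. They prove tail bounds, convergence of the means and uniform integrability, and apply a strong law for independent variables.

We keep their induction on $i$ and their comparison with a limiting transition matrix, and dispense with all the steps just listed. A single formula shows that, within each ring, the limiting matrix dominates a multiple of $\pi_i$ itself. This bound passes from ring to ring and makes the powers of the matrix converge. A telescoping identity then shows that the occupation measure of $X^i$ is asymptotically invariant under that matrix, so it must tend to $\pi_i$.

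The devices involved are classical. The bound within a ring is the standard one for independence samplers (Mengersen and Tweedie, 1996), noted for the sampler without rings by Atchadé (2010) and Atchadé and Wang (2015). Deriving a strong law from asymptotic invariance goes back to Breiman (1960); see Yang (2009) for nonhomogeneous countable chains. Atchadé (2010, Section 3.4) uses a decomposition like ours, applied to a solution of the Poisson equation. Here we need no Poisson equation, no martingale convergence theorem, and no conditioning on the entire hotter chain.

Section 2 fixes the notation, and Section 3 contains the whole proof. Section 4, which is not needed for the countable case, applies the argument to general state spaces.

## 2 Notation and assumptions

In Sections 2 and 3, $\mathcal X$ is countable. For a bounded function $f$, a vector $\nu$ and a matrix $A$, we write

$$\nu f=\sum_y\nu(y)f(y),\qquad Af(x)=\sum_yA_{xy}f(y),\qquad |f|_\infty=\sup_x|f(x)|.$$

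Let $P^i$ be the transition matrix of the MH move of the $i$th chain.

**Assumptions.** These are the conditions of Hua and Kou (2011).

- **A.** For every $i$, $\sum_x\exp(-h_i(x))<\infty$, and $\pi_i(D_j)>0$ for every $j$.
- **B.** $P^K$ is irreducible, aperiodic, and reversible with respect to $\pi_K$.
- **C.** For $i<K$, $P^i$ is reversible with respect to $\pi_i$, and for every $j<K$ there are $u\in D_j$ and $v\in D_{j+1}$ with $P^i_{uv}>0$.

Their condition (C) also lists links from $D_j$ to $D_{j-1}$, which follow by reversibility.

Fix $i<K$. Let $\nu_n$ be the empirical distribution of the stored samples of $X^{i+1}$ at the moment when $X^i_{n+1}$ is drawn. The proposal distribution on $D_j$ and its intended limit are

$$F_n^j=\nu_n(\,\cdot\mid D_j),\qquad F^j=\pi_{i+1}(\,\cdot\mid D_j).$$

If no stored sample lies in $D_j$, we set $F_n^j=0$, so that an attempted jump leaves the state unchanged. The proof shows that almost surely this happens for only finitely many $n$, and any other convention would do.

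With rejections included, the transition matrix $\mathcal K^{i,n}$ used at step $n$ is given by

$$\mathcal K^{i,n}f(x)=(1-p_{ee})P^if(x)+p_{ee}\Big[f(x)+\sum_yF_n^{I(x)}(y)\,\alpha^i_{xy}\,\big(f(y)-f(x)\big)\Big].\tag{2.1}$$

Let $S^i$ be the nonrandom transition matrix obtained by writing $F^j$ for $F^j_n$ in (2.1). Let $\mathcal F_n$ be the $\sigma$-algebra generated by everything the sampler has produced before $X^i_{n+1}$ is drawn. Then $X^i_n$ and $\mathcal K^{i,n}$ are $\mathcal F_n$-measurable, and

$$E[f(X^i_{n+1})\mid\mathcal F_n]=\mathcal K^{i,n}f(X^i_n).\tag{2.2}$$

**Definition 2.1.** The norms of a vector and of a matrix are

$$\|\nu\|=\sum_y|\nu(y)|,\qquad \|A\|=\sup_x\sum_y|A_{xy}|=\sup_{|f|_\infty\le1}|Af|_\infty.$$

The matrix norm is submultiplicative, and transition matrices have norm one. Let $\Pi_i$ be the matrix all of whose rows equal $\pi_i$. The occupation measure of the $i$th chain is

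$$L^i_n(x)=\frac1n\sum_{k=0}^{n-1}\mathbf 1(X^i_k=x).$$

**Definition 2.2.** The chain $X^i$ is *strongly ergodic with steady-state distribution* $\pi_i$ if

$$\|\mathcal K^{i,0}\mathcal K^{i,1}\cdots\mathcal K^{i,n}-\Pi_i\|\to0\quad\text{a.s.}$$

It has the *individual ergodic property* if $L^i_n(x)\to\pi_i(x)$ a.s. for every $x\in\mathcal X$.

## 3 Ergodicity of the EE Sampler

**Theorem 3.1** (Hua and Kou, 2011). *Let $\mathcal X$ be countable and let (A)–(C) hold. Then, whatever the initial states, each chain $X^i$ with $0\le i\le K-1$ is strongly ergodic with steady-state distribution $\pi_i$, which is the unique stationary distribution of $S^i$. Each chain $X^i$ with $0\le i\le K$ has the individual ergodic property.*

We first show that the powers of $S^i$ converge, and then pass the individual ergodic property from $X^{i+1}$ to $X^i$. With $i<K$ fixed, we abbreviate $\pi_i,\Pi_i,S^i,\mathcal K^{i,n},\alpha^i,X^i_n,L^i_n$ to $\pi,\Pi,S,\mathcal K_n,\alpha,X_n,L_n$.

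### 3.1 The limiting transition matrices $S^i$

**Lemma 3.2.** *We have $\pi S=\pi$, and there is $\varepsilon>0$ such that $S^{2K+1}\ge\varepsilon\Pi$ entrywise. Consequently $\|S^m-\Pi\|\to0$ as $m\to\infty$.*

PROOF: Put $w=\pi_i/\pi_{i+1}$. Up to an additive constant, $\log w=h_{i+1}-h_i$. As a function of $h$, this is constant up to $H_i$ and decreasing afterwards, so $W=\sup w$ is finite. For $x,y\in D_j$,

$$F^j(y)\,\alpha_{xy}=\frac{\pi(y)}{\pi_{i+1}(D_j)\,\max(w(x),w(y))}.\tag{3.1}$$

Multiplied by $\pi(x)$, this is symmetric in $x$ and $y$. Since $P^i$ is reversible, so is $S$, and $\pi S=\pi$. With $\delta=p_{ee}/W$, formula (3.1) also gives

$$S_{xy}\ge\delta\,\pi(y)\qquad\text{whenever }I(x)=I(y).\tag{3.2}$$

This includes $x=y$, since rejections only add to the diagonal.

Let

$$q=\min_{|j-k|\le1}\ \sum_{u\in D_j,\,v\in D_k}\pi(u)S_{uv}.$$

The sum is positive for $k=j$ by (3.2), for $k=j+1$ by (C), and for $k=j-1$ by reversibility. Hence $q>0$. We claim that

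$$(S^{2r+1})_{xy}\ge\delta(\delta q)^r\,\pi(y)\qquad\text{whenever }|I(x)-I(y)|\le r.\tag{3.3}$$

For $r=0$ this is (3.2). Suppose it holds for $r$, and let $|I(x)-I(y)|\le r+1$. Choose a ring $D_j$ with $|I(x)-j|\le r$ and $|j-I(y)|\le1$. Then

$$(S^{2r+3})_{xy}\ge\sum_{u\in D_j,\,v\in D_{I(y)}}(S^{2r+1})_{xu}\,S_{uv}\,S_{vy}\ge\delta(\delta q)^r\cdot q\cdot\delta\pi(y),$$

which proves the claim. Taking $r=K$ gives $S^M\ge\varepsilon\Pi$, where $M=2K+1$ and $\varepsilon=\delta(\delta q)^K$.

The nonnegative matrix $S^M-\varepsilon\Pi$ has norm $1-\varepsilon$. Since $S\Pi=\Pi S=\Pi^2=\Pi$,

$$S^{m+M}-\Pi=(S^m-\Pi)(S^M-\varepsilon\Pi).$$

Therefore $\|S^m-\Pi\|\le2(1-\varepsilon)^{\lfloor m/M\rfloor}$. ∎

### 3.2 From one chain to the next

The next lemma is a condensed form of Lemmas 3.3 and 3.4 of Hua and Kou. Its proof is Scheffé's argument.

**Lemma 3.3.** *If $X^{i+1}$ has the individual ergodic property, then $\|\mathcal K_n-S\|\to0$ a.s.*

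PROOF: A fixed burn-in and a fixed time shift do not change limiting frequencies. As $\mathcal X$ is countable, almost surely $\nu_n(y)\to\pi_{i+1}(y)$ for all $y$ at once. On this event, dominated convergence gives

$$\|\nu_n-\pi_{i+1}\|=2\sum_y\big(\pi_{i+1}(y)-\nu_n(y)\big)^+\to0.$$

Since $\pi_{i+1}(D_j)>0$, it follows that $\|F_n^j-F^j\|\to0$ for each $j$. By (2.1), $\|\mathcal K_n-S\|\le2\max_j\|F^j_n-F^j\|$. ∎

**Lemma 3.4.** *If $|\mathcal K_nf-Sf|_\infty\to0$ a.s. for each bounded $f$, then $L_nf\to\pi f$ a.s. for each bounded $f$.*

PROOF: Let $\xi_k=f(X_{k+1})-\mathcal K_kf(X_k)$ and $Z_n=n^{-1}\sum_{k<n}\xi_k$. Then

$$L_nf-L_nSf=\frac{f(X_0)-f(X_n)}n+Z_n+\frac1n\sum_{k<n}(\mathcal K_k-S)f(X_k).\tag{3.4}$$

The first term on the right tends to zero, and the last does so a.s. by hypothesis.

The $\xi_k$ are bounded by $c=2|f|_\infty$ and are orthogonal by (2.2), so $EZ_n^2\le c^2/n$. Thus $\sum_rZ_{r^2}^2$ has finite mean, and $Z_{r^2}\to0$ a.s. For $r^2\le n<(r+1)^2$ we have $|Z_n|\le|Z_{r^2}|+2c/r$. Hence $Z_n\to0$ a.s. (This is Rajchman's argument; see Chung, 2001, Section 5.1.)

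We have shown that $L_nf-L_nSf\to0$ a.s. for each bounded $f$. Apply this to $f,Sf,\dots,S^{m-1}f$ and add, to get $L_nf-L_nS^mf\to0$ a.s. Since $L_n$ is a probability vector,

$$\limsup_n|L_nf-\pi f|=\limsup_n|L_n(S^m-\Pi)f|\le\|S^m-\Pi\|\,|f|_\infty\quad\text{a.s.}$$

Let $m\to\infty$ and use Lemma 3.2. ∎

PROOF of Theorem 3.1: We use the classical ergodic theorem: if an irreducible Markov chain on a countable set has a stationary probability distribution, then that distribution is unique, and the occupation frequencies converge to it a.s. from any initial state (Norris, 1997, Theorems 1.7.7 and 1.10.2). By (B), $X^K$ therefore has the individual ergodic property. Lemmas 3.3 and 3.4, with $f=\mathbf 1_{\{x\}}$, pass this property to $X^{K-1},\dots,X^0$ in turn.

Now fix $i<K$, and let $A_n=\mathcal K_0\cdots\mathcal K_{n-1}$. Since $A_n\Pi=\Pi$, telescoping gives

$$A_{n+m}-\Pi=A_n(S^m-\Pi)+\sum_{r=0}^{m-1}A_{n+r}(\mathcal K_{n+r}-S)S^{m-1-r}.\tag{3.5}$$

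For fixed $m$, Lemma 3.3 shows that the sum tends to zero in norm a.s. as $n\to\infty$. Thus

$$\limsup_n\|A_n-\Pi\|\le\|S^m-\Pi\|\quad\text{a.s.}$$

Letting $m\to\infty$ proves strong ergodicity. Finally, a probability vector $\mu$ with $\mu S=\mu$ satisfies $\mu=\mu S^m\to\pi$, so $\mu=\pi$. ∎

**Remark.** The form of $h_i$ was used only to bound $\pi_i/\pi_{i+1}$. The proof therefore applies to any positive distributions $\pi_i$ that satisfy (A)–(C) and have these ratios bounded. This includes the choice $h_i=h/T_i$ that Hua and Kou use for the Ising model. The aperiodicity in (B) was not used.

## 4 Applying the Argument to General State Spaces

Of the three lemmas, only Lemma 3.3 depends on countability. Now let $\mathcal X$ be a measurable space with a $\sigma$-finite measure $\lambda$, and let $h:\mathcal X\to[H_0,\infty)$ be measurable. Let $\pi_i$ have $\lambda$-density proportional to $\exp(-h_i)$, and define $\alpha^i$ and $w$ from these densities. Sums over states become integrals, and $\|\cdot\|$ becomes the operator norm on bounded measurable functions. We assume the following.

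- **A′.** For every $i$, $\int\exp(-h_i)\,d\lambda<\infty$, and $\lambda(D_j)>0$ for every $j$.
- **B′.** $L^K_nf\to\pi_Kf$ a.s. for each bounded measurable $f$.
- **C′.** For $i<K$, $P^i$ is reversible with respect to $\pi_i$, and $\int_{D_j}\pi_i(du)\,P^i(u,D_{j+1})>0$ for every $j<K$.

**Theorem 4.1.** *Under (A′)–(C′), for each $i<K$ and each bounded measurable $f$, almost surely*

$$L^i_nf\to\pi_if\qquad\text{and}\qquad|\mathcal K^{i,0}\cdots\mathcal K^{i,n}f-\pi_if|_\infty\to0.$$

We need a substitute for Lemma 3.3. Andrieu et al. (2008, Remark 3) mention uniform laws of large numbers as a possible route. Atchadé and Wang (2015) bound the corresponding empirical process for the sampler without rings, under further assumptions. For convergence alone, the monotonicity argument of the Glivenko–Cantelli theorem is enough.

**Lemma 4.2.** *If $L_n^{i+1}g\to\pi_{i+1}g$ a.s. for each bounded measurable $g$, then $|\mathcal K_nf-Sf|_\infty\to0$ a.s. for each bounded measurable $f$.*

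PROOF: Fix $j$. The hypothesis, applied to $g\mathbf 1_{D_j}$ and $\mathbf 1_{D_j}$, gives $F^j_ng\to F^jg$ a.s. for each bounded measurable $g$. For $0\le t\le W$ put

$$a_t(y)=\frac{w(y)}{\max(t,w(y))},$$

so that $\alpha_{xy}=a_{w(x)}(y)$.

Let $g\ge0$ be bounded and measurable. The functions $G_n(t)=F_n^j(ga_t)$ and $G(t)=F^j(ga_t)$ are nonincreasing on $[0,W]$. Since $w>0$, dominated convergence shows that $G$ is continuous there. For the grid $t_l=lW/s$, $0\le l\le s$, monotonicity gives

$$\sup_t|G_n(t)-G(t)|\le\max_l|G_n(t_l)-G(t_l)|+\max_{l\ge1}\big(G(t_{l-1})-G(t_l)\big).$$

Letting $n\to\infty$ and then $s\to\infty$ shows that $G_n\to G$ uniformly, a.s.

By adding a constant, we may assume $f\ge0$. For $x\in D_j$, (2.1) gives

$$(\mathcal K_n-S)f(x)=p_{ee}\Big[(F_n^j-F^j)(fa_{w(x)})-f(x)\,(F_n^j-F^j)(a_{w(x)})\Big].$$

The cases $g=f$ and $g=1$ show that this tends to zero uniformly on $D_j$, a.s. There are finitely many rings, so the lemma follows. ∎

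PROOF of Theorem 4.1: Lemma 3.2 holds with the same proof. Indeed, (3.1) becomes an identity between measures on $D_j$, with $F^j(dy)$ and $\pi(dy)$ in place of $F^j(y)$ and $\pi(y)$. The constant $q$ becomes $\min_{|j-k|\le1}\int_{D_j}\pi(du)S(u,D_k)$. The bound (3.3) becomes $S^{2r+1}(x,B)\ge\delta(\delta q)^r\pi(B)$ for measurable $B\subset D_k$ with $|I(x)-k|\le r$.

The proof of Lemma 3.4 is unchanged. Starting from (B′), Lemmas 4.2 and 3.4 give the first assertion for $i=K-1,\dots,0$ in turn.

For the second assertion, apply (3.5) to $f$, and use Lemma 4.2 for the nonrandom functions $f,Sf,\dots,S^{m-1}f$. This gives

$$\limsup_n|A_nf-\pi f|_\infty\le\|S^m-\Pi\|\,|f|_\infty\quad\text{a.s.}$$

Now let $m\to\infty$. ∎

In Theorem 4.1 the exceptional null set may depend on $f$, and convergence in operator norm is not asserted.

## 5 Conclusion

We have proved the theorem of Hua and Kou under its original assumptions from the minorization $S^{2K+1}\ge\varepsilon\Pi$, the convergence of $\mathcal K_n$ to $S$, and the identities (3.4) and (3.5). The proof involves no return times and does not use the finiteness of any ring. For this reason it also yields, under (A′)–(C′), a strong law for bounded functions on general state spaces. We have not addressed the rate of convergence of the sampler.
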